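# Computational Hardness of Gaussian Single-Index Models from Noisy Juntas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian single-index model, the label depends on a $d$-dimensional Gaussian input through one hidden direction. Damian, Pillaud-Vivien, Lee and Bruna assigned to each link a generative exponent $k^\star$. They gave an algorithm running in time $\tilde O(d^{k^\star/2+1})$ and showed that statistical query and low-degree methods cannot do much better. For links that do not change with the dimension, the known lower bounds growing with $k^\star$ all concern restricted models of computation.

We give a lower bound by reduction. Assume that an explicit noisy Boolean junta, with no Fourier coefficient below degree $J$, requires time $d^{\Omega(J)}$. Then every algorithm for the single-index problem requires time $d^{\Omega(k^\star)}$, however many samples it has. This holds for a broad class of fixed links after a constant amount of noise, and for every link after the signal is attenuated by a polylogarithmic factor. The main step is an unconditional decomposition of a moment-matching function of one variable into two juntas, written in two different orthonormal bases. The same reduction gives $d^{\Omega(K)}$ lower bounds for mixtures of $K$ Gaussians and for noisy ReLU networks of width $K$, with both $K$ and the accuracy constant.

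## 1 Introduction

### 1.1 Problem Setup

We study the time needed to find a hidden direction in Gaussian data. Let $\gamma$ denote the standard Gaussian measure, in any dimension.

**Definition 1.1** (Single-index model). A *link* is the law $\mathsf P$ of a pair $(Z,Y)$ with $Z\sim N(0,1)$. Given a unit vector $w\in\mathbb R^d$, a sample is a pair $(X,Y)$ with
$$X=Zw+(I-ww^\top)G,$$
where $G\sim\gamma$ is independent of $(Z,Y)$. The *generative exponent* $k^\star(\mathsf P)$ is the least $k\ge1$ for which $\zeta_k(Y):=\mathbb E[h_k(Z)\mid Y]$ is not almost surely zero. Here $h_k$ is the normalized Hermite polynomial of degree $k$.

The direction $w$ is uniform on the sphere, and the link is known. *Recovery* asks for a unit vector correlated with $w$. *Detection* asks to distinguish the samples from samples of $\gamma\otimes\mathsf P_y$, where $\mathsf P_y$ is the law of $Y$. The *advantage* of a test is the absolute difference of its acceptance probabilities in the two cases.

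An algorithm of time $T$ is a randomized Boolean circuit of size $T$ that reads bits of the samples. Only the time limits the number of samples.

Some noise is necessary for hardness, because lattice reduction solves noiseless problems of this kind regardless of their moments [SZB21, ZSWB22, DK22].

**Definition 1.2** (Noisy link). For $\rho,\eta\in(0,1]$, the link $\mathsf P_{\rho,\eta}$ is obtained in two steps. First replace $Z$ by $\rho Z+\sqrt{1-\rho^2}\,Z'$, with $Z'$ an independent standard Gaussian. Then, with probability $1-\eta$, replace $Y$ by an independent copy.

This multiplies $\zeta_k$ by $\eta\rho^k$, so it preserves the generative exponent.

### 1.2 Background and Related Work

Damian, Pillaud-Vivien, Lee and Bruna [DPLB24] introduced the generative exponent. They showed that $d^{k^\star/2}$ samples are necessary for statistical query (SQ) algorithms and low-degree tests, and gave a matching estimator. Their lower bound belongs to the theory of Non-Gaussian Component Analysis (NGCA) [DKS17], for which sum-of-squares lower bounds are also known [DKPP24]. Extending low-degree bounds to all algorithms requires the low-degree conjecture, whose general polynomial-time form is false [Mao26].

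The existing reductions need the link to change with the dimension. Continuous LWE gives hardness for periodic links of growing frequency [BRST21, SZB21]. It also gives hardness for Gaussian mixtures, once the number of components exceeds roughly $\sqrt{\log d}$ [GVV22]. The absence of reductions for other moment-matching distributions is noted in [DKPP24]. Reductions from planted clique variants and noisy XOR [BB20, BH26] treat sparse and tensor models. We know of no reduction giving a lower bound that grows with $k^\star$ for fixed links.

Our source problem is learning juntas, that is, Boolean functions of a few hidden coordinates [BFKL93, MOS04]. Learning noisy juntas reduces to learning noisy sparse parities [FGKP06]. For a parity of $J$ out of $q$ variables, Valiant's algorithm takes time about $q^{0.79J}$ [Val15], and time $q^{\Omega(J)}$ is widely believed to be necessary.

Klivans and Kothari [KK14] embedded sparse parities in Gaussian space one coordinate at a time, and we use this idea. It produces labels that depend on $J$ orthogonal directions. The new difficulty is to arrive at labels that depend on exactly one.

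### 1.3 Summary of Main Results

Conjecture 2.2 states that one explicit family of noisy juntas, of lowest Fourier degree $J$, needs time $q^{\Omega(J)}$. Our main result transfers this hardness to fixed links.

**Theorem 1.3** (Informal version of Theorem 4.2 and Corollary 4.3). *Assume Conjecture 2.2. Let $\mathsf P$ be a link for which the law of $Y$ given $Z=z$ is the same for all $z$ outside some bounded interval. For every $\rho<1$ there is a constant $\eta>0$ such that detection and recovery for $\mathsf P_{\rho,\eta}$ require time $d^{\Omega(k^\star)}$.*

This class contains the smooth links of arbitrary generative exponent constructed in [DPLB24]. If the noise may grow slowly, no condition on the link is needed.

**Theorem 1.4** (Informal version of Corollary 4.4). *Assume Conjecture 2.2, and let $\rho=(\log d)^{-3}$. For every link $\mathsf P$, detection and recovery for $\mathsf P_{\rho,1}$ require time $d^{\Omega(k^\star)}$.*

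In both settings the algorithm of [DPLB24, Section 4] runs in time $\tilde O(d^{k^\star/2+1})$. The optimal running time is therefore $d^{\Theta(k^\star)}$.

**Theorem 1.5** (Informal version of Corollary 4.5). *Assume Conjecture 2.2. For every large constant $K$, time $d^{\Omega(K)}$ is needed to learn mixtures of $K$ Gaussians to a small constant accuracy. The same holds for one-hidden-layer ReLU networks of width $K$ with noisy labels.*

These are lower bounds on time. We do not prove that polynomial-time algorithms of arbitrarily large exponent need $d^{k^\star/2}$ samples. Our assumption is also formally stronger than the usual assumption about a single sparse parity. Section 4.4 discusses both points.

**Notations.** Throughout, $J\ge2$ and $m=2J-1$. Constants $C$ depend only on $J$ and on the index dimension $r$ introduced below, unless stated otherwise. If $f(z)=\int e^{is\cdot z}\nu(ds)$ for a finite complex measure $\nu$, then $\|f\|_{\mathcal F}$ is the total variation of $\nu$. Otherwise $\|f\|_{\mathcal F}=\infty$. Clearly $\|f\|_\infty\le\|f\|_{\mathcal F}$. On the real line, Cauchy–Schwarz and Plancherel give
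$$\|f\|_{\mathcal F}\le\|f\|_{L^2(dz)}+\|f'\|_{L^2(dz)}.\tag{1}$$

## 2 The Junta Problem

In our source problem there are $m$ hidden coordinates. Each label is a noisy parity of a random majority of them, and the chosen subset is not revealed. There are $2^{m-1}$ such subsets, so we define
$$\Phi_J(x_1,\dots,x_m):=2^{1-m}\sum_{S\subseteq[m],\ |S|\ge J}\ \prod_{\ell\in S}x_\ell .$$

**Definition 2.1** (Junta problem). In $\mathrm{Junta}(J,q,\beta)$, positions $a_1,\dots,a_m\in[q]$ are drawn uniformly, once. A sample consists of a uniform matrix $R\in\{\pm1\}^{m\times q}$ and a label $b\in\{\pm1\}$. The task is to distinguish
$$\text{planted: }\ \mathbb E[b\mid R]=\beta\,\Phi_J(R_{1a_1},\dots,R_{ma_m})\qquad\text{from}\qquad\text{null: }\ \mathbb E[b\mid R]=0 .$$

**Conjecture 2.2** (Noisy juntas are hard). *There is $\theta>0$ with the following property. For every $J\ge2$ there is $\beta\in(0,1]$ such that every algorithm of time $q^{\theta J}$ has advantage $o(1)$ for $\mathrm{Junta}(J,q,\beta)$ as $q\to\infty$.*

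The conjecture allows the noise to be as large as desired, provided it does not depend on $q$. It holds in the SQ model: by Parseval's identity, planting changes the mean of a bounded query by $O(q^{-J/2})$ in root mean square over the positions. We know of no algorithm that refutes it for any $\theta<1/2$.

The exact function is unimportant. Our reduction works for any junta on $m$ bits whose Fourier coefficients of degree at least $J$ are all nonzero.

The conjecture also follows from two cryptographic assumptions. The first is *learning parity with noise* (LPN). It states that polynomially many random linear equations over $\mathbb F_2$, with noise rate $1/4$, are indistinguishable from uniform by polynomial-size circuits, up to negligible advantage.

The second concerns the *noisy polynomial interpolation* problem of Naor and Pinkas [NP99], in decision form and at constant degree. Fix distinct points $\alpha_1,\dots,\alpha_m\in\mathbb F_{2^\kappa}$. The input is $m$ lists, each of $q$ uniform field elements. In the planted case, a random entry of list $\ell$ is replaced by $Q(\alpha_\ell)$ for each $\ell$, where $Q$ is a uniform polynomial of degree at most $J-2$.

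**Proposition 2.3.** *Let $0<\theta<1/10$ and $\kappa=\lceil q^\theta\rceil$. Assume LPN. Assume also that, for every $J$, algorithms of time $q^{2\theta J}$ have advantage $o(1)$ for noisy polynomial interpolation. Then Conjecture 2.2 holds with this $\theta$.*

The proof is in Appendix A. Linearization attacks on noisy interpolation [BN00] are efficient when field elements are long compared with the list size. Here they are much shorter.

## 3 Splitting a Link Between Two Bases

A junta algorithm faces a hard problem because every Fourier coefficient involves many hidden coordinates. A function of $z=w\cdot x$ never has this property. If $w$ is sparse, the expansion of $h_k(z)$ contains terms in a single coordinate, and these are easy to find.

We will cancel such terms by adding a function that has the junta property in a second basis, on coordinates orthogonal to $w$.

Fix an orthogonal $m\times m$ matrix $O$ whose $J\times J$ minors are all nonzero. Almost every rotation qualifies, since each minor is a nonzero analytic function on the connected group $SO(m)$. We use two coordinate systems on $(\mathbb R^r)^m$:
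$$(z,v_1,\dots,v_{m-1})\qquad\text{and}\qquad(u_1,\dots,u_m)=O\,(z,v_1,\dots,v_{m-1}).$$
Each coordinate lies in $\mathbb R^r$. Single-index models correspond to $r=1$.

**Lemma 3.1** (Spanning). *Let $A\subseteq[m]$ and $B\subseteq[m-1]$ each have fewer than $J$ elements. Then there are real coefficients such that*
$$z=\sum_{\ell\notin A}c_\ell u_\ell+\sum_{\ell\notin B}c'_\ell v_\ell .\tag{2}$$

To see how this is used, take $r=1$ and expand $z^m$ one factor at a time. In each term, let $A$ and $B$ record the $u$'s and $v$'s that have already appeared, and substitute (2) for the next factor. Every substitution introduces a new variable. After at most $m=2J-1$ substitutions, each term contains $J$ distinct $u$'s or $J$ distinct $v$'s.

A reduction must produce probability densities, so we need a version of this identity with bounded functions.

**Definition 3.2** (Spread function). A function $F(x_0,x_1,\dots,x_m)$ is *spread with weight $M$* if
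$$F=\int g_{\omega,0}(x_0)\prod_{\ell\in S_\omega}g_{\omega,\ell}(x_\ell)\ \mu(d\omega),$$
where:

- $\mu$ is a positive measure of mass at most $M$;
- each $S_\omega\subseteq[m]$ has at least $J$ elements;
- all the functions $g_{\omega,\ell}$ take values in $[-1,1]$;
- $\mathbb E_\gamma\, g_{\omega,\ell}=0$ for every $\ell\in S_\omega$.

**Theorem 3.3** (Splitting). *Let $f:\mathbb R^r\to\mathbb R$ have $\|f\|_{\mathcal F}<\infty$ and be orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $m$. Then*
$$f(z)+F'(z,v_1,\dots,v_{m-1})=F(u_1,\dots,u_m),$$
*where $F$ and $F'$ are spread with weight $C\|f\|_{\mathcal F}$. In $F'$ the zeroth argument is $z$. The function $F$ does not use its zeroth argument.*

The proof, in Appendix B, replaces each factor $z$ in the expansion above by a finite difference $e^{ip\cdot z}-1$.

## 4 Computational Lower Bounds

### 4.1 From Juntas to Index Models

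The reduction applies to *generalized links*, in which $Z\in\mathbb R^r$ need not have a Gaussian marginal. A sample has $X=WZ+(I-WW^\top)G$, where $W$ is a uniform orthonormal $r$-frame. This covers multi-index models and NGCA.

For such a link, $k^\star$ is the least degree at which the conditional moments of $Z$ given $Y$ differ from those of $\gamma$. We write the law of $Z$ given $Y=y$ as $(1+f_y)\gamma$ and set
$$\|\mathsf P\|_{\mathcal F}:=\sup_y\|f_y\|_{\mathcal F}.$$

Junta samples allow us to plant any spread function of small weight on the hidden coordinates.

**Lemma 4.1** (Simulation). *Let $F$ be spread with weight $2^{-m}\beta$. Let $f_0$ satisfy $|f_0|\le1/2$ and $\mathbb E_\gamma f_0=0$. There is a randomized map from one sample of $\mathrm{Junta}(J,q,\beta)$ to a vector $(z,(\xi_{\ell j})_{\ell\le m,\,j\le q})$ with entries in $\mathbb R^r$. Its density with respect to $\gamma$ is*
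$$1+f_0(z)+F(z,\xi_{1a_1},\dots,\xi_{ma_m})$$
*in the planted case, and $1+f_0(z)$ in the null case.*

We apply this lemma twice, to obtain a chain of indistinguishable densities:
$$1+f_y(z)\ \approx\ 1+f_y(z)+F'_y(z,v)\ =\ 1+F_y(u)\ \approx\ 1 .\tag{3}$$
In the first comparison, the reduction knows the index direction and the junta hides the $v$'s. In the second, the junta hides the $u$'s. A random rotation makes the two middle distributions identical.

**Theorem 4.2** (Reduction). *For all $J\ge2$ and $r\ge1$ there is $c_{J,r}>0$ with the following property. Let $\mathsf P$ be a generalized link, possibly depending on $d$, with*
$$k^\star(\mathsf P)\ge2J-1\qquad\text{and}\qquad\|\mathsf P\|_{\mathcal F}\le c_{J,r}\,\beta .$$
*Suppose an algorithm of time $T$ detects $\mathsf P$ in dimension $d$ with advantage $\varepsilon$. Then an algorithm of time $\tilde O(dT)$ solves $\mathrm{Junta}(J,q,\beta)$ with advantage at least $\varepsilon/2-o(1)$, where $q=\lfloor(d-r)/(rm)\rfloor$.*

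This theorem is unconditional. All results of this section are proved in Appendix C.

### 4.2 Single-Index Models

Let $\theta$ be the constant of Conjecture 2.2. Call a link *hard* if every algorithm of time $d^{\theta k^\star/2-2}$ fails in both of the following senses:

- Its advantage for detection is $o(1)$.
- For each fixed $\varepsilon>0$, it outputs a unit vector with $|\hat w\cdot w|\ge\varepsilon$ with probability $o(1)$.

**Corollary 4.3** (Fixed links). *Assume Conjecture 2.2, and let $\mathsf P$ be a fixed link with $3\le k^\star<\infty$.*

*(i) If $\|\mathsf P\|_{\mathcal F}<\infty$, then $\mathsf P_{1,\eta}$ is hard for every small enough constant $\eta>0$.*

*(ii) Suppose the law of $Y$ given $Z=z$ is the same for all $z$ outside a bounded interval. Then for every $\rho\in(0,1)$, the link $\mathsf P_{\rho,\eta}$ is hard for every small enough constant $\eta>0$.*

*(iii) Suppose $Y=\sigma(Z)$, where $\sigma$ is Lipschitz and equal to one constant outside a bounded interval. Let $\xi$ be independent standard logistic noise. Then the link $Y=\sigma(Z)+\tau\xi$ has the same generative exponent, and it is hard for every large enough constant $\tau$.*

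For an explicit example, take $Y\in\{\pm1\}$ with
$$\mathbb E[Y\mid Z=z]=c\,h_k(\sqrt2z)\,e^{-z^2/2}.$$
This link has generative exponent $k$. By (i), it is hard for a small enough constant $c=c(k)>0$.

**Corollary 4.4** (All links). *Assume Conjecture 2.2, and let $\rho=(\log d)^{-3}$. For every fixed link $\mathsf P$ with $3\le k^\star<\infty$, the link $\mathsf P_{\rho,1}$ is hard.*

### 4.3 Gaussian Mixtures and Neural Networks

In the next statement, the time of a learner includes the time to evaluate its hypothesis. The learner must succeed with probability $2/3$.

**Corollary 4.5.** *Assume Conjecture 2.2. For every large enough constant $K$ there is $\varepsilon_K>0$ such that each of the following tasks requires time $d^{\Omega(K)}$.*

*(i) Estimating the density of a mixture of $K$ Gaussians in $\mathbb R^d$ to total variation distance $\varepsilon_K$.*

*(ii) Estimating a one-hidden-layer ReLU network $N$ of width $K$ to error $\varepsilon_K$ in $L^2(\gamma)$. Here $X\sim\gamma$, and the labels $Y\in\{\pm1\}$ satisfy $\mathbb E[Y\mid X]=N(X)$.*

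These exponents match the SQ bound of [DKS17] and the correlational SQ bound of [DKKZ20], up to constant factors.

### 4.4 Discussion

**The constant in the exponent.** We use $J=\lceil k^\star/2\rceil$. Exhaustive search for the junta costs about $q^J$, which corresponds to the conjectured complexity $d^{k^\star/2}$. The remaining factor $\theta$ reflects the fact that juntas can be learned faster than by exhaustive search. An algorithm of time $d^{0.39k^\star}$ for the links of Corollary 4.3(i), for all large $k^\star$, would already beat Valiant's bound on the junta problem.

**One parity or many.** Conjecture 2.2 implies the usual hardness of a single noisy sparse parity, because the proof of Lemma 4.1 can isolate any one parity in $\Phi_J$. We do not know the converse. Our argument uses many overlapping parities, since the expansion in Section 3 does not control which $J$ variables appear.

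**Time or samples.** For fixed $J$, the junta problem can be solved in polynomial time. A reduction from it therefore cannot exclude an estimator that uses $O(d)$ samples and time $d^{O(k^\star)}$.

## 5 Conclusions

Under an assumption about Boolean juntas, the generative exponent determines the exponent of the running time of noisy single-index learning, up to a constant factor. The reduction keeps the link fixed and the inputs exactly Gaussian. It uses moment matching through a single identity, Theorem 3.3.

Three questions remain open. The first is to base the result on a single sparse parity. The second is to allow arbitrarily little label noise, since our noise level depends on the link and on $k^\star$. The third is to prove the sample bound $d^{k^\star/2}$ against all polynomial-time algorithms.

## A Proofs of Section 2

*Proof of Proposition 2.3.* We hide short linear relations in an LPN matrix, in the spirit of [Ale03, ABW10].

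Let $c_{\ell j}$ be the entries of the lists. For $|S|\ge J$ and $\ell\in S$, put
$$\lambda^S_\ell=\prod_{\ell'\in S\setminus\{\ell\}}(\alpha_\ell-\alpha_{\ell'})^{-1}.$$
Since $\deg Q\le|S|-2$, Lagrange interpolation gives $\sum_{\ell\in S}\lambda^S_\ell Q(\alpha_\ell)=0$.

To generate one sample, draw a uniform set $S$ with $|S|\ge J$, a uniform field element $x$, uniform bits $\epsilon_\ell$, and Bernoulli$(1/4)$ bits $e_{\ell j}$. Writing $\mathrm{Tr}$ for the trace to $\mathbb F_2$, set
$$R_{\ell j}=(-1)^{\mathrm{Tr}(x\lambda^S_\ell c_{\ell j})+\epsilon_\ell+e_{\ell j}}\qquad(\ell\in S).$$
Fill the other rows uniformly. Let $b$ be $(-1)^{\sum_{\ell\in S}\epsilon_\ell}$ times an independent sign of mean $2^{|S|-m}$.

Suppose the lists are planted at positions $a_\ell$. The bits $\epsilon_\ell$ make the entries $R_{\ell a_\ell}$ uniform and independent of the noise bits. By the linear relation, $b$ equals $\prod_{\ell\in S}R_{\ell a_\ell}$ times an independent sign of mean $2^{-m}$. These entries and the label therefore have the planted junta law with $\beta=2^{-m}$.

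We now replace the remaining entries by uniform bits, one sample at a time. For the sample being replaced, condition on $Q$, the positions, $S$, $\epsilon$, and the bits $\mathrm{Tr}(x\lambda^S_\ell Q(\alpha_\ell))$. Then $x$ is uniform on an affine subspace of dimension at least $\kappa-m$. The vectors $\lambda^S_\ell c_{\ell j}$ with $j\ne a_\ell$ are independent and uniform. Up to known shifts, the remaining entries in rows of $S$ are thus LPN samples of dimension at least $\kappa-m$.

The LPN coefficient vectors are public, so all other samples can be generated from them. Each replacement therefore changes the acceptance probability by a negligible amount, and there are polynomially many replacements. The same argument shows that unplanted lists produce samples indistinguishable from the null.

By averaging, we may fix all auxiliary randomness. Each bit of a sample then costs $O(\kappa)$ gates. A junta algorithm of time $q^{\theta J}$ hence gives an interpolation algorithm of time $O(q^{\theta J+\theta})\le q^{2\theta J}$, with the same advantage up to $o(1)$. ∎

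## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

It suffices to take $r=1$ and show that the linear forms on the right of (2) span all linear forms. Otherwise they all vanish at some vector $x\ne0$. Such an $x$ has at most $|B|+1\le J$ nonzero entries, while $Ox$ has at least $m-|A|\ge J$ zero entries. This gives a singular $J\times J$ submatrix of $O$, a contradiction. ∎

### B.2 Finite Differences

Define a linear map $\mathcal W$ on finite sums of exponentials, in any dimension, by
$$\mathcal W e^{i\omega\cdot x}:=e^{|\omega|^2/2}e^{i\omega\cdot x}.$$
This is Wick ordering. It commutes with rotations and acts separately on each factor of a product over orthogonal coordinates. Also $\mathbb E_\gamma\mathcal We^{i\omega\cdot x}=1$.

For $t\in\mathbb R^r$ and $p=(p_1,\dots,p_m)\in(\mathbb R^r)^m$, let
$$\Delta_{t,p}(z):=e^{it\cdot z}\prod_{j=1}^m(e^{ip_j\cdot z}-1).$$
Call $(t,p)$ *admissible* if $|p_j|\le\min(1,1/|t|)$ for all $j$.

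**Lemma B.1.** *Let $f$ be as in Theorem 3.3. There is a complex measure $\Lambda$ on admissible pairs such that*
$$f=\int\mathcal W\Delta_{t,p}\,d\Lambda\qquad\text{and}\qquad\int e^{|t|^2/2}\,d|\Lambda|\le C\|f\|_{\mathcal F}.$$

*Proof.* Write $f(z)=\int e^{is\cdot z}\nu(ds)$ and put $\tilde\nu(ds)=e^{-|s|^2/2}\nu(ds)$. With $G\sim\gamma$,
$$\phi(z):=\int e^{is\cdot z}\tilde\nu(ds)=\mathbb Ef(z+G)=\mathbb E\big[f(G)e^{z\cdot G-|z|^2/2}\big].$$
By orthogonality, all derivatives of $\phi$ at $0$ of order less than $m$ vanish. Hence $\tilde\nu$ annihilates all polynomials of degree less than $m$.

*Step 1: one frequency at a time.* Fix a finite subset of the unit ball on which interpolation by polynomials of degree less than $m$ is uniquely solvable. Let $L_\xi$ be its Lagrange polynomials, and set
$$\mu_s:=\delta_s-\sum_\xi L_\xi(s)\,\delta_\xi,\qquad\phi_s(z):=\int e^{i\xi\cdot z}\mu_s(d\xi).$$
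Each $\mu_s$ annihilates polynomials of degree less than $m$. Since $\int L_\xi\,d\tilde\nu=0$, we have $\phi=\int\phi_s\,\tilde\nu(ds)$.

We will construct measures $\Lambda_s$ on admissible pairs with
$$\phi_s=\int\Delta_{t,p}\,d\Lambda_s,\qquad\int e^{|t|^2/2}\,d|\Lambda_s|\le Ce^{|s|^2/2}.\tag{4}$$

*Step 2: extracting $m$ differences.* Let $\kappa$ be a fixed smooth probability density, rescaled to have support in the ball of radius $1/(1+|s|)$. Then $\int|\nabla\kappa|\le C(1+|s|)$. Write $\hat\kappa(z)=\int e^{ip\cdot z}\kappa(p)\,dp$. We have
$$1-\hat\kappa(z)=-\int(e^{ip\cdot z}-1)\,\kappa(p)\,dp,\qquad(i\xi\cdot z)\,\hat\kappa(z)=-\int(e^{ip\cdot z}-1)\,\xi\cdot\nabla\kappa(p)\,dp,\tag{5}$$
the second identity by integration by parts. Expand
$$\phi_s=\sum_{j=0}^m\binom mj(1-\hat\kappa)^{m-j}\,\hat\kappa^j\phi_s .$$
For $1\le j\le m$, Taylor's formula and the vanishing moments of $\mu_s$ give
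$$\hat\kappa(z)^j\phi_s(z)=\int\!\!\int_0^1\frac{(1-\lambda)^{j-1}}{(j-1)!}\,\big((i\xi\cdot z)\hat\kappa(z)\big)^j\,e^{i\lambda\xi\cdot z}\,d\lambda\,\mu_s(d\xi).$$
Substituting (5) writes each summand, including the one with $j=0$, as an integral of functions $\Delta_{t,p}$. This defines $\Lambda_s$. The pairs are admissible because $|t|\le1+|s|$ and each shift has length at most $1/(1+|s|)$.

*Step 3: the weight.* For $j\ge1$, the atom $\xi=s$ contributes to the weighted integral in (4) at most
$$C\,|s|^j(1+|s|)^j\int_0^1(1-\lambda)^{j-1}e^{\lambda|s|^2/2}\,d\lambda\ \le\ Ce^{|s|^2/2}.$$
Here we used that the integral is at most $C\min(1,|s|^{-2j})\,e^{|s|^2/2}$. For $j=0$, this atom contributes at most $e^{|s|^2/2}$. The other atoms lie in the unit ball and contribute at most a polynomial in $|s|$. This proves (4).

Set $\Lambda=\int\Lambda_s\,\tilde\nu(ds)$. Then $\Lambda$ satisfies the claimed bound, and $\phi=\int\Delta_{t,p}\,d\Lambda$. The two sides of this identity are Fourier transforms of finite measures, so these measures coincide.

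Multiply both measures by $e^{|\omega|^2/2}$, where $\omega$ is the frequency. All integrals remain absolutely convergent, because admissibility gives $|\omega|^2\le|t|^2+C$ for every frequency of $\Delta_{t,p}$. The result is $f=\int\mathcal W\Delta_{t,p}\,d\Lambda$. ∎

### B.3 Proof of Theorem 3.3

Fix an admissible pair $(t,p)$, and let $\bar p=\max_j|p_j|$. We expand the $m$ factors of $\Delta_{t,p}$ in turn. Each term carries two sets $A$ and $B$, initially empty.

Suppose $|A|,|B|<J$, and consider the next factor $e^{ip_j\cdot z}-1$. Substitute (2) for $z$, and use the telescoping identity
$$\prod_{i}x_i-1=\sum_i(x_i-1)\prod_{i'<i}x_{i'}.$$
The factor becomes a sum of at most $2m$ terms. Each is an exponential of frequency at most $C\bar p$ times one of
$$e^{ic_\ell p_j\cdot u_\ell}-1\quad(\ell\notin A),\qquad\qquad e^{ic'_\ell p_j\cdot v_\ell}-1\quad(\ell\notin B).$$
Add $\ell$ to $A$ or to $B$ accordingly.

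Within $m=2J-1$ steps, one of the two sets reaches size $J$. At that point keep its $J$ differences, and multiply out all other factors into exponentials.

This writes $\Delta_{t,p}$ as a sum of at most $C$ terms. Each has the form
$$\pm\,e^{i\omega\cdot u}\prod_{\ell\in A}(e^{i\xi_\ell\cdot u_\ell}-1),\qquad|A|=J,\quad|\omega|\le|t|+C\bar p,\quad|\xi_\ell|\le C\bar p,$$
or the same form in the coordinates $(z,v)$, with the differences taken in $J$ of the $v_\ell$.

Apply $\mathcal W$ to each term in its own coordinate system. The result is a product of functions of single coordinates. The $J$ factors that contain a difference have Gaussian mean zero, because each is a difference of two functions of mean one. The product of the supremum norms of all factors is at most
$$2^J\exp\big(\tfrac12(|t|+C\bar p)^2\big)\le Ce^{|t|^2/2},$$
since $\bar p\le1$ and $|t|\bar p\le1$.

Next, split each of the other factors, except a factor in the coordinate $z$, into its mean and a part of mean zero. Normalize the factors and integrate against the measure $\Lambda$ of Lemma B.1. Finally, expand all factors and coefficients into real and imaginary parts, and keep the real part of the identity. Signs can be absorbed into a factor of mean zero.

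These operations multiply the total weight by at most $C$. The terms in the coordinates $u$ form $F$, and the terms in $(z,v)$ form $-F'$. ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 4.1

Let $\beta'=2^{1-m}\beta$, so that $\mu/\beta'$ has mass at most $1/2$. Given a sample $(R,b)$, choose one of three branches.

1. With probability $1/2$, draw $z\sim(1+2f_0)\gamma$ and draw all $\xi_{\ell j}$ from $\gamma$.
2. With probability $\mu(d\omega)/\beta'$, select $\omega$, and write $S=S_\omega$ and $g_\ell=g_{\omega,\ell}$. Draw $z\sim\gamma$ and a sign $\epsilon_0$ of mean $g_0(z)$. Draw signs $(\epsilon_\ell)_{\ell\in S}$ uniformly, subject to $\prod_{\ell\in S}\epsilon_\ell=\epsilon_0b$. For $\ell\in S$, put $R'_{\ell j}=\epsilon_\ell R_{\ell j}$ and draw the $\xi_{\ell j}$ independently from $(1+R'_{\ell j}g_\ell)\gamma$. Draw the other $\xi_{\ell j}$ from $\gamma$.
3. With the remaining probability, draw everything from $\gamma$.

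Consider branch 2 in the planted case. Given $z$, the density of $(R,b,(\epsilon_\ell)_{\ell\in S})$ with respect to the uniform measure is
$$\Big(1+\beta\,b\,\Phi_J(R_{1a_1},\dots,R_{ma_m})\Big)\Big(1+g_0(z)\,b\prod_{\ell\in S}\epsilon_\ell\Big).$$
Hold $R'$ fixed, and average over $b$, the signs $\epsilon_\ell$, and the rows outside $S$. Only the parity indexed by $S$ survives. So $R'$ has density $1+\beta'g_0(z)\prod_{\ell\in S}R'_{\ell a_\ell}$, and the output has density
$$1+\beta'g_0(z)\prod_{\ell\in S}g_\ell(\xi_{\ell a_\ell}).$$
In the null case $R'$ is uniform, and the output has density $1$. Averaging over the three branches proves the lemma. ∎

### C.2 Proof of Theorem 4.2

Since $k^\star\ge m$, Theorem 3.3 applies to $f_y$ for almost every $y$. It gives $f_y+F'_y=F_y$. The construction is explicit in the Fourier measure of $f_y$, so it is measurable in $y$. Choose $c_{J,r}\le1/2$ so that $F_y$ and $F'_y$ are spread with weight $2^{-m}\beta$.

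We define two reductions. For each junta sample, both draw $y\sim\mathsf P_y$, apply Lemma 4.1, and pad the output to dimension $d$ with independent Gaussians. Both then apply a single Haar orthogonal matrix to all their outputs.

*The first reduction* applies the lemma with $f_0=f_y$ and the spread function $F'_y$. On null input, it produces exactly the index model with link $\mathsf P$. On planted input, Theorem 3.3 shows that its samples are independent with conditional density
$$1+F_y(U^\top x)\tag{6}$$
given $y$. Here $U$ is a uniform orthonormal $mr$-frame, common to all samples.

*The second reduction* applies the lemma with $f_0=0$ and the spread function $F_y$. On planted input it also produces (6). On null input it produces $\gamma\otimes\mathsf P_y$.

By the triangle inequality, the given test has advantage at least $\varepsilon/2$ after one of these two reductions.

It remains to bound the cost. All randomness can be drawn before the input is read. In branch 2, draw signs with product $\epsilon_0$ and later multiply one of them by $b$. Also draw both possible values of each $\xi_{\ell j}$ in advance. Each output coordinate is then an affine function of $O(d)$ signs of the form $R_{\ell j}$ or $bR_{\ell j}$.

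Each coordinate has density at most twice the Gaussian density. Any requested bit of it can therefore be computed with error probability $o(1/T)$, using $O(\log(dT))$ relevant bits of each coefficient. This costs $\tilde O(d)$ gates. Fixing the randomness by averaging gives a circuit of size $\tilde O(dT)$. ∎

### C.3 Proof of Corollary 4.3

Write $k=k^\star$ and take $J=\lceil k/2\rceil$, so that $2J-1\le k$. Let $\beta$ be given by Conjecture 2.2. For large $d$ we have $\tilde O(d\cdot d^{\theta k/2-2})\le q^{\theta J}$. By Theorem 4.2, detection is hard whenever the link has $\mathcal F$-norm at most $c_{J,1}\beta$.

*Recovery reduces to detection.* Given $\hat w$, average $\operatorname{sign}(\zeta_k(Y))\,h_k(\hat w\cdot X)$ over fresh samples. Each term has second moment at most $1$. Its mean is zero under the null, and equals $(\hat w\cdot w)^k\,\mathbb E|\zeta_k(Y)|$ under the model.

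If $\mathbb E|\zeta_k|\ge d^{-o(1)}$, then $d^{o(1)}$ fresh samples give a test with advantage at least $\Pr(|\hat w\cdot w|\ge\varepsilon)-o(1)$. The bit $\operatorname{sign}\zeta_k(y)$ can be included in the label without changing $f_y$. The extra time is $d^{1+o(1)}$, which fits within the budget above whenever the claim is not vacuous.

It remains to bound the norm in each case.

(i) We have $\|\mathsf P_{1,\eta}\|_{\mathcal F}=\eta\|\mathsf P\|_{\mathcal F}$.

(ii) The density of $N(\rho u,1-\rho^2)$ with respect to $\gamma$ is
$$M_\rho(z,u)=\frac{e^{u^2/2}}{\sqrt{1-\rho^2}}\exp\Big(-\frac{(\rho z-u)^2}{2(1-\rho^2)}\Big),\qquad\text{so}\qquad\|M_\rho(\cdot,u)\|_{\mathcal F}=\frac{e^{u^2/2}}{\sqrt{1-\rho^2}}.\tag{7}$$
Let $[-L,L]$ contain the given interval. The law of $Z$ given $Y=y$ is $c(y)\gamma+\mu_y$. Here $0\le c(y)\le1/\Pr(|Z|>L)$, and $\mu_y$ is a signed measure on $[-L,L]$ of total variation at most $1+c(y)$. By (7), $\|\mathsf P_{\rho,1}\|_{\mathcal F}<\infty$, and (i) applies.

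(iii) Let $\psi$ be the logistic density, which satisfies $|(\log\psi)'|\le1$. Then
$$1+f_y(z)=\frac{\psi((y-\sigma(z))/\tau)}{\mathbb E\,\psi((y-\sigma(Z))/\tau)}.$$
For $\tau\ge1$, both $f_y$ and $f_y'$ are bounded by $C_\sigma/\tau$, uniformly in $y$. Also $f_y$ is constant outside a fixed interval. Subtracting this constant and using (1) gives $\sup_y\|f_y\|_{\mathcal F}=O(1/\tau)$.

Adding the noise convolves each signed measure $\zeta_j\,d\mathsf P_y$ with a density whose Fourier transform has no zeros. This preserves which of these measures vanish, so the generative exponent is unchanged. ∎

### C.4 Proof of Corollary 4.4

Put $k=k^\star$ and $L=\log d$, so that $\rho=L^{-3}$. Call a quantity *negligible* if it is $e^{-\Omega(L^2)}$.

Let $A_y$ be the law of $Z$ given $Y=y$ under $\mathsf P$. Call $y$ *good* if
$$\int_{|u|>L}|u|^kA_y(du)\le e^{-L^2/4}.$$
By Markov's inequality, $Y$ fails to be good with negligible probability.

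Let $\chi$ equal $1$ on $[-L,L]$, vanish outside $[-L-1,L+1]$, and be linear in between. For good $y$, define
$$f^0_y(z):=\chi(z)\int_{|u|\le L}\big(M_\rho(z,u)-1\big)\,A_y(du).$$
For $|z|,|u|\le L+1$, formula (7) gives $|M_\rho-1|+|\partial_zM_\rho|=O(\rho L^2)$. By (1),
$$\|f^0_y\|_{\mathcal F}=O(\rho L^{5/2})=o(1).$$

Under $\mathsf P_{\rho,1}$, the conditional law of the index is $\big(\int M_\rho(\cdot,u)A_y(du)\big)\gamma$. It differs from $(1+f_y^0)\gamma$ only through the region where $|u|>L$ or $|z|>L$. Since $y$ is good and Gaussian tails beyond $L/2$ are negligible, this difference has negligible total variation, even after weighting by $(1+|z|)^k$.

In particular, the moments $\int z^jf^0_y\,d\gamma$ with $j<k$ are negligible. Fix smooth compactly supported functions dual to $1,z,\dots,z^{k-1}$ in $L^2(\gamma)$. Subtracting a negligible combination of them from $f^0_y$ gives a function $f_y$ for which these moments vanish exactly. For labels that are not good, set $f_y=0$.

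The functions $f_y$ define a generalized link with generative exponent at least $k$ and $\mathcal F$-norm $o(1)$. Its total variation distance from $\mathsf P_{\rho,1}$ is negligible, so polynomially many samples cannot distinguish the two. Theorem 4.2 gives hardness of detection.

Hardness of recovery follows as in Section C.3, because the noise multiplies $\mathbb E|\zeta_k|$ by $\rho^k=d^{-o(1)}$. ∎

### C.5 Proof of Corollary 4.5

(i) As in [DKS17], start from Gauss–Hermite quadrature with $K-1$ nodes $t_i$ and weights $\pi_i$. It matches the Gaussian moments up to degree $2K-3$. So does the mixture of $K$ Gaussians
$$A=(1-\eta)\,N(0,1)+\eta\sum_{i=1}^{K-1}\pi_i\,N(t_i/2,\,3/4).$$

Take the generalized link with $Z\sim A$ and a constant label. Its samples form a mixture of $K$ Gaussians in $\mathbb R^d$. By (7), its $\mathcal F$-norm is $O_K(\eta)$. For a small enough constant $\eta$, Theorem 4.2 applies with $J=K-1$.

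Let $\varepsilon_K=d_{\mathrm{TV}}(A,\gamma)/3$, which is positive. Given a learned density $\hat p$, estimate
$$d_{\mathrm{TV}}(\hat p,\gamma)=\mathbb E_\gamma(1-\hat p/\gamma)_+$$
by sampling. When the learner succeeds, this distance is at most $\varepsilon_K$ under the null and at least $2\varepsilon_K$ under the model. A learner therefore gives a test of constant advantage.

(ii) Let $k=K-3$. The continuous piecewise linear functions with $K$ fixed knots that vanish outside the extreme knots form a space of dimension $k+1$. This space contains a nonzero $\sigma$ that is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $k$. Such a $\sigma$ is a linear combination of $K$ shifted ReLUs, and $\|\sigma\|_{\mathcal F}<\infty$ by (1).

The link $\mathbb E[Y\mid Z]=\sigma(Z)$ has $f_y=y\sigma$. Scale $\sigma$ down so that Theorem 4.2 applies with $J=\lceil k/2\rceil$, and let $\varepsilon_K=\|\sigma\|_{L^2(\gamma)}/2$.

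Clip the learned hypothesis $\hat N$ to $[-1,1]$, which does not increase its error. If the error is at most $\varepsilon_K$, then
$$\mathbb E[Y\hat N(X)]\ge\tfrac12\|\sigma\|_{L^2(\gamma)}^2$$
under the model. Under the null this expectation is zero. Fresh samples again give a test of constant advantage. ∎
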